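# A short proof of the sequential empirical limit theorem for time series with a change-point

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tests for relevant changes of Dette and Wied (2014) rest on the weak convergence of the sequential empirical process of a strongly mixing array with a change-point. The known proof combines Rio's empirical central limit theorem, an Ottaviani-type inequality and a central limit theorem for mixing arrays. This paper gives a direct proof, under the same assumptions, which needs none of these results. An elementary normal approximation for one bounded sum yields the finite-dimensional distributions. Applied to a sparse random union of dyadic boxes, the same estimate yields tightness. Stationarity before and after the break is used only to calculate the limiting covariance. As an application we derive the asymptotic normality of the test statistic for a relevant change in the distribution function.

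## 1 Introduction

Empirical processes of strongly mixing observations have been studied for more than fifty years. Early results required a fast decay of the mixing coefficients $\alpha(m)$, and this requirement was relaxed in several steps [see Deo (1973), Yoshihara (1975) and Shao and Yu (1996), among others]. Rio (2000, Theorem 7.3) showed that for stationary sequences in any dimension it is enough to assume

$$
\alpha(m)=O(m^{-1-\eta})\quad\text{for some }\eta>0. \tag{1.1}
$$

Bücher (2015) extended this result to the sequential empirical process.

Stationarity is lost if one tests for a *relevant* change, that is

$$
H_0:\|\theta_1-\theta_2\|\le\Delta\qquad\text{versus}\qquad H_1:\|\theta_1-\theta_2\|>\Delta, \tag{1.2}
$$

where $\theta_1,\theta_2$ are the values of a parameter in two successive regimes. Here a break may be present even under the null hypothesis. The main limit theorem of Dette and Wied (2014), their Theorem 4.1, states that under (1.1) the sequential empirical process still has a Gaussian limit. The passage from a process limit to a normal limit for the test statistic, their Theorem 3.1, only requires expanding a square.

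The proof of the limit theorem has several layers. Dette and Wied obtain the finite-dimensional distributions from Liebscher (1996), and tightness within each regime from Bücher (2015). Bücher reduces tightness to Rio's theorem by an Ottaviani-type inequality. Rio in turn uses a Fuk–Nagaev inequality, which is derived by coupling with independent variables. Recently, Dedecker et al. (2026) extended Bücher's reduction to general function classes, but at the rate (1.1) it still needs Rio's theorem as an input. The results for non-stationary arrays of Mohr (2020), Scholze and Steland (2024) and Palm and Nagler (2025) allow general function classes but assume faster rates or $\beta$-mixing.

In this paper the theorem is proved from two textbook facts: the covariance inequality for bounded variables and the usual criterion for weak convergence in $\ell^\infty$. The main observation is that a one-dimensional normal approximation with *any* polynomial rate, uniform over sets, already controls the maximum over arbitrarily many disjoint sets.

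The closest earlier argument is that of Rio (2000, Chapter 7). From it we take the dyadic decomposition and the idea of turning a maximum over cells into a single sum by randomization. Rio groups the cells, attaches random signs and applies the Fuk–Nagaev inequality. We instead retain each cell with a small probability, a device familiar from group testing, and need no exponential inequality. The normal approximation is a version of Lindeberg's method [for dependent data see Rio (1995), Bardet et al. (2008) and Neumann (2013)], with adjacent blocks as in Newman (1980). Time is treated as one more coordinate, in the spirit of Bickel and Wichura (1971).

Section 2 contains the normal approximation, and Section 3 deduces tightness for general non-stationary arrays. The theorem is stated and proved in Section 4. Section 5, which is not needed for the proof, returns to the hypotheses (1.2).

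## 2 One sum at a time – motivation

Let $U_1,\dots,U_n$ be random elements of a measurable space. They may depend on $n$ and need not be identically distributed. The strong mixing coefficients of this array are

$$
\alpha(m)=\sup\big|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)\big|,
$$

where the supremum is taken over all $n$, all $1\le a\le n-m$, and all $A\in\sigma(U_i:i\le a)$, $B\in\sigma(U_i:i\ge a+m)$. We assume (1.1), with $\eta<1$ without loss of generality. The letter $C$ denotes constants depending only on $\eta$, the constant in (1.1), the dimension and the function $h$ below.

Mixing enters only through the following inequality [see Ibragimov (1962)]. If $X$ is a bounded function of $(U_i)_{i\le a}$ and $Y$ is a bounded function of $(U_i)_{i\ge b}$, where $a<b$, then

$$
|\operatorname{Cov}(X,Y)|\le 4\,\alpha(b-a)\,\|X\|_\infty\|Y\|_\infty . \tag{2.1}
$$

For bounded measurable functions $f$ and measurable sets $A$ we define

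$$
\nu_n(f)=\frac1{\sqrt n}\sum_{i=1}^n\big(f(U_i)-\mathbb Ef(U_i)\big),\qquad \nu_n(A)=\nu_n(I_A),\qquad \mu_n(A)=\frac1n\sum_{i=1}^n\mathbb P(U_i\in A).
$$

**Lemma 2.1.** *Let $h:\mathbb R\to\mathbb R$ be bounded with three bounded continuous derivatives, and let $N$ be standard normal. If $|f|\le1$ and $\sigma^2=\operatorname{Var}\nu_n(f)$, then*

$$
\big|\mathbb Eh(\nu_n(f))-\mathbb Eh(\sigma N)\big|\le Cn^{-\eta/6}.
$$

**Proof.** Put $S_a=n^{-1/2}\sum_{i\le a}(f(U_i)-\mathbb Ef(U_i))$, $p=\lceil n^{1/6}\rceil$ and $n_j=(jp)\wedge n$. For $1\le j\le J=\lceil n/p\rceil$ let

$$
T_j=S_{n_{j-1}},\qquad Y_j=S_{n_j}-S_{n_{j-1}} .
$$

Then $J\le2n/p$ and $|Y_j|\le 2p/\sqrt n\le4$. For functions $g_1,g_2$ with Lipschitz constants $L_1,L_2$ write

$$
\begin{aligned}
g_1(T_j)-g_1(0)&=\sum_{1\le a\le n_{j-1}}\big\{g_1(S_a)-g_1(S_{a-1})\big\},\\
g_2(Y_j)-g_2(0)&=\sum_{n_{j-1}<b\le n_j}\big\{g_2(S_{n_j}-S_{b-1})-g_2(S_{n_j}-S_b)\big\}.
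\end{aligned}
$$

The term with index $a$ is a function of $(U_i)_{i\le a}$ bounded by $2L_1/\sqrt n$. The term with index $b$ is a function of $(U_i)_{i\ge b}$ bounded by $2L_2/\sqrt n$. At most $m\wedge p$ pairs satisfy $b-a=m$, so (2.1) gives

$$
\big|\operatorname{Cov}(g_1(T_j),g_2(Y_j))\big|\le\frac{16L_1L_2}{n}\sum_{m\ge1}(m\wedge p)\,\alpha(m)\le CL_1L_2\frac{p^{1-\eta}}n. \tag{2.2}
$$

Let $N_j\sim\mathcal N(0,\mathbb EY_j^2)$ be independent of each other and of the data. The functions $h_j(x)=\mathbb Eh(x+N_{j+1}+\dots+N_J)$ satisfy the same derivative bounds as $h$, and

$$
\mathbb Eh(S_n)-\mathbb Eh(N_1+\dots+N_J)=\sum_{j=1}^J\mathbb E\big[h_j(T_j+Y_j)-h_j(T_j+N_j)\big].
$$

By Taylor's formula at $T_j$, the $j$th summand equals

$$
\operatorname{Cov}(h_j'(T_j),Y_j)+\tfrac12\operatorname{Cov}(h_j''(T_j),Y_j^2)
$$

up to an error of at most $Cp^3n^{-3/2}$. We apply (2.2) with $g_2(x)=x$ and $g_2(x)=x^2\wedge16$. The sum is then bounded in absolute value by $C(p^{-\eta}+p^2n^{-1/2})\le Cn^{-\eta/6}$.

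Finally, the variances of $\sigma N$ and $N_1+\dots+N_J$ differ by $v=2|\sum_j\operatorname{Cov}(T_j,Y_j)|$, and $v\le Cp^{-\eta}$ by (2.2). Adding an independent $\mathcal N(0,v)$ variable to the argument of $h$ changes the expectation by at most $\|h''\|_\infty v/2$. This proves the assertion. $\Box$

We now specialize to a set $A$. Since $|\operatorname{Cov}(I_A(U_i),I_A(U_j))|\le\mathbb P(U_i\in A)$, it follows from (2.1) that

$$
\operatorname{Var}\nu_n(A)\le 2q\,\mu_n(A)+8\sum_{m\ge q}\alpha(m)\le C\mu_n(A)^{\eta/2},
$$

where $q=\lceil\mu_n(A)^{-1/2}\rceil$ (the case $\mu_n(A)=0$ is trivial). For the rest of this section and in Section 3 we fix

$$
r=\lceil4/\eta\rceil,\qquad h(x)=\frac{x^{2r}}{1+x^{2r}} .
$$

Then $\mathbb Eh(\sigma N)\le C\sigma^{2r}$, and Lemma 2.1 yields for every measurable set $A$

$$
\mathbb Eh(\nu_n(A))\le C\big(\mu_n(A)^2+n^{-\eta/6}\big). \tag{2.3}
$$

Summed over the cells of a fine partition, the first term in (2.3) is small. The second is not, because we will need partitions with $n$ or more cells. The remedy is to apply (2.3) to a union of many cells at once.

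## 3 Tightness – a general approach

### 3.1 Maxima over disjoint sets

The following bound does not depend on the number of sets.

**Lemma 3.1.** *Let $A_1,\dots,A_K$ be disjoint measurable sets with $\mu_n(A_j)\le w$, where $w\ge1/n$. Then $M=\max_j|\nu_n(A_j)|$ satisfies*

$$
\mathbb E[M\wedge1]\le Cw^{\kappa},\qquad\kappa=\frac{\eta}{24r}.
$$

**Proof.** We may assume $w\le1$. Retain each $A_j$ with probability $\rho=\frac12n^{-\eta/12}$, independently of the other sets and of the data. Let $B$ be the union of the retained sets. Since $\sum_j\mu_n(A_j)\le1$, we have

$$
\mathbb E[\mu_n(B)^2]\le\rho^2+\rho w .
$$

Fix the data, an index $j$ attaining the maximum, and the decisions on all sets other than $A_j$. The two remaining possibilities for $\nu_n(B)$ differ by $M$, so one of them has absolute value at least $M/2$. Each occurs with probability at least $\rho$. As $h$ is nonnegative and increasing in $|x|$, this gives the first inequality in

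$$
\rho\,\mathbb Eh(M/2)\le\mathbb Eh(\nu_n(B))\le C\big(\rho^2+\rho w+n^{-\eta/6}\big).
$$

The second is (2.3), applied conditionally on $B$. Consequently,

$$
\mathbb Eh(M/2)\le C(w+n^{-\eta/12})\le Cw^{\eta/12}.
$$

The assertion follows from $(M\wedge1)^{2r}\le 2^{2r+1}h(M/2)$ and Jensen's inequality. $\Box$

### 3.2 From dyadic boxes to orthants

For $u\in[0,1]^D$ let $R(u)=\prod_{j=1}^D(0,u_j]$, and let $u^{(m)}$ be the point with coordinates $2^{-m}\lfloor2^mu_j\rfloor$.

**Lemma 3.2.** *Assume that the $U_i$ take values in $(0,1]^D$ and that*

$$
\mu_n(\{x:a<x_j\le b\})\le2(b-a)+1/n\qquad(a<b,\ 1\le j\le D). \tag{3.1}
$$

*Then, for every $\varepsilon>0$,*

$$
\lim_{m\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\sup_{u\in[0,1]^D}\big|\nu_n(R(u))-\nu_n(R(u^{(m)}))\big|>\varepsilon\Big)=0 .
$$

**Proof.** The supremum is measurable by right-continuity. Let $n$ be so large that $L=\lceil\log_2n\rceil>m$. For $k\in\{0,\dots,L\}^D$ let $\mathcal P_k$ be the partition of $(0,1]^D$ into left-open dyadic boxes with side lengths $2^{-k_1},\dots,2^{-k_D}$. Put $|k|=\max_jk_j$ and $M_k=\max_{A\in\mathcal P_k}|\nu_n(A)|$. By (3.1), Lemma 3.1 applies with $w=4\cdot2^{-|k|}$, and so

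$$
\mathbb E[M_k\wedge1]\le C2^{-\kappa|k|}. \tag{3.2}
$$

Set $u_j^{(-1)}=0$. Each interval $(u_j^{(l-1)},u_j^{(l)}]$, $l\ge0$, is either empty or dyadic of length $2^{-l}$. Taking products shows that $R(u^{(L)})\setminus R(u^{(m)})$ is a disjoint union of boxes, at most one from each $\mathcal P_k$ with $m<|k|\le L$.

The remaining set $Q=R(u)\setminus R(u^{(L)})$ is covered by the $D$ slabs

$$
A_j=\{x\in(0,1]^D:u_j^{(L)}<x_j\le u_j^{(L)}+2^{-L}\}.
$$

The slab $A_j$ is empty or belongs to $\mathcal P_{Le_j}$, where $e_j$ is the $j$th unit vector, and $\mu_n(A_j)\le3/n$. From $0\le I_Q\le\sum_jI_{A_j}$ we get

$$
-\frac{3D}{\sqrt n}\le\nu_n(Q)\le\sum_{j=1}^D\nu_n(A_j)+\frac{3D}{\sqrt n}.
$$

Therefore

$$
\sup_u\big|\nu_n(R(u))-\nu_n(R(u^{(m)}))\big|\le2\sum_{m<|k|\le L}M_k+\frac{3D}{\sqrt n}.
$$

By (3.2) and the subadditivity of $x\mapsto x\wedge1$,

$$
\mathbb E\Big[1\wedge\sum_{m<|k|\le L}M_k\Big]\le C\sum_{l>m}(l+1)^D2^{-\kappa l}.
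$$

The right-hand side does not depend on $n$ and tends to zero as $m\to\infty$. Markov's inequality completes the proof. $\Box$

## 4 Strong mixing arrays with a change-point

Let $Z_{n,1},\dots,Z_{n,n}$ be a triangular array of $\mathbb R^d$-valued random variables, and let $t\in(0,1)$. Suppose that for $\ell=1,2$ there is a strictly stationary process $\{W_i(\ell)\}_{i\in\mathbb Z}$ such that $W_0(\ell)$ has a continuous distribution function $F_\ell$ and, for each $n$,

$$
\begin{aligned}
(Z_{n,1},\dots,Z_{n,\lfloor nt\rfloor})&\overset{\mathcal D}=(W_1(1),\dots,W_{\lfloor nt\rfloor}(1)),\\
(Z_{n,\lfloor nt\rfloor+1},\dots,Z_{n,n})&\overset{\mathcal D}=(W_1(2),\dots,W_{n-\lfloor nt\rfloor}(2)).
\end{aligned}\tag{4.1}
$$

The two segments need not be independent. For $s\in[0,1]$ and $z\in\mathbb R^d$ define

$$
\hat{\mathbb F}_n(s,z)=\frac1n\sum_{i=1}^{\lfloor ns\rfloor}I\{Z_{n,i}\le z\},\qquad E_{F_1,F_2,t}(s,z)=(s\wedge t)F_1(z)+(s-t)_+F_2(z).
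$$

We use the following criterion [see van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. A sequence of processes with bounded paths on a set $T$ converges weakly in $\ell^\infty(T)$ to a tight limit if two conditions hold:

- (a) The finite-dimensional distributions converge.
- (b) For every $\varepsilon>0$ there is a finite partition of $T$ such that, for all large $n$, the largest oscillation over a cell exceeds $\varepsilon$ with outer probability at most $\varepsilon$.

**Theorem 4.1** (Dette and Wied, 2014). *If the array $\{Z_{n,i}\}$ satisfies (1.1) and (4.1), then*

$$
\sqrt n\,\big(\hat{\mathbb F}_n-E_{F_1,F_2,t}\big)\overset{\mathcal D}\Longrightarrow\mathbb G\qquad\text{in }\ell^\infty([0,1]\times\mathbb R^d).
$$

*The limit is a tight centered Gaussian process with*

$$
\mathbb E[\mathbb G(s_1,z_1)\mathbb G(s_2,z_2)]=(s_1\wedge s_2\wedge t)\,k_1(z_1,z_2)+(s_1\wedge s_2-t)_+\,k_2(z_1,z_2), \tag{4.2}
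$$

*where*

$$
k_\ell(z_1,z_2)=\sum_{m\in\mathbb Z}\operatorname{Cov}\big(I\{W_0(\ell)\le z_1\},I\{W_m(\ell)\le z_2\}\big).
$$

**Proof.** *Reduction to the unit cube.* Let $H_j$ be the average of the $j$th marginal distribution functions of $F_1$ and $F_2$. It is continuous, because an atom of a marginal would produce a jump of $F_\ell$. Put $D=d+1$ and

$$
u(s,z)=\big(s,H_1(z_1),\dots,H_d(z_d)\big),\qquad U_i=u(i/n,Z_{n,i}).
$$

The array $\{U_i\}$ inherits (1.1). If $Y\sim H_j$, then $H_j(Y)$ is uniform, and $H_j^{-1}(H_j(Y))=Y$ almost surely, where $H_j^{-1}$ is the quantile function. Hence, almost surely, $Y\le y$ is equivalent to $H_j(Y)\le H_j(y)$ for all $y$ simultaneously.

The law of the $j$th coordinate of $Z_{n,i}$ is at most twice the law of $Y$. Thus $U_i\in(0,1]^D$ almost surely, and (3.1) holds for the last $d$ coordinates. For the first coordinate it holds because $(a,b]$ contains at most $n(b-a)+1$ points $i/n$. Moreover, almost surely,

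$$
\mathbb G_n(s,z):=\sqrt n\big(\hat{\mathbb F}_n(s,z)-\mathbb E\hat{\mathbb F}_n(s,z)\big)=\nu_n\big(R(u(s,z))\big)\qquad\text{for all }s,z .
$$

Since $|\mathbb E\hat{\mathbb F}_n-E_{F_1,F_2,t}|\le2/n$, it suffices to verify (a) and (b) for $\mathbb G_n$.

*Condition (b).* Partition $[0,1]\times\mathbb R^d$ according to the finitely many values of $u(s,z)^{(m)}$. The oscillation of $\mathbb G_n$ over each cell is at most twice the supremum in Lemma 3.2, so (b) holds for large $m$.

*Condition (a).* Sorting the terms by their lag gives

$$
\operatorname{Cov}\big(\mathbb G_n(s_1,z_1),\mathbb G_n(s_2,z_2)\big)=\sum_{m\in\mathbb Z}\frac1n\sum_{\substack{1\le i\le ns_1\\1\le i+m\le ns_2}}\operatorname{Cov}\big(I\{Z_{n,i}\le z_1\},I\{Z_{n,i+m}\le z_2\}\big).
$$

Fix $m$. Of the pairs $(i,i+m)$ in the inner sum, $n(s_1\wedge s_2\wedge t)+O(1)$ lie in the first regime and $n(s_1\wedge s_2-t)_++O(1)$ lie in the second. At most $|m|$ pairs straddle the break. By (4.1), a pair in regime $\ell$ contributes the $m$th term of the series $k_\ell$. For $m\ne0$ the inner sum divided by $n$ is bounded in absolute value by $4\alpha(|m|)$. By dominated convergence the covariance tends to (4.2).

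A linear combination of finitely many values of $\mathbb G_n$ is a constant multiple of some $\nu_n(f)$ with $|f|\le1$. We have just shown that its variance converges to the value prescribed by (4.2), which may be zero. Lemma 2.1, applied to the test functions $\cos(\lambda x)$ and $\sin(\lambda x)$, shows that its characteristic function converges to that of the corresponding centered normal law. The Cramér–Wold device gives (a). $\Box$

**Remark 4.1.** The proof of (b) uses only the mixing rate and the bound (3.1) on the averaged marginals. For this reason the sample does not have to be split at the change-point, and no maximal inequality in the time parameter is required. Assumption (4.1) is used, beyond the marginal distributions, only to identify the kernel (4.2).

## 5 Application: testing for relevant changes

### 5.1 The integrated CUSUM statistic

For completeness we recall how Dette and Wied (2014) pass to the test statistic. Let $\hat{\mathbb U}_n$ be an estimator of $\mathbb U(s)=(s\wedge t-st)(\theta_1-\theta_2)$ with values in a Hilbert space, and put $\mathbb D_n=\sqrt n(\hat{\mathbb U}_n-\mathbb U)$. Then

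$$
\sqrt n\int_0^1\big(\|\hat{\mathbb U}_n(s)\|^2-\|\mathbb U(s)\|^2\big)ds=2\int_0^1\langle\mathbb U(s),\mathbb D_n(s)\rangle\,ds+\frac1{\sqrt n}\int_0^1\|\mathbb D_n(s)\|^2ds, \tag{5.1}
$$

where $\int_0^1\|\mathbb U(s)\|^2ds=\frac13t^2(1-t)^2\|\theta_1-\theta_2\|^2$.

Suppose that the space is $\mathbb R^k$ and that $\mathbb D_n$ converges weakly, in the supremum norm, to a centered Gaussian process with covariance kernel $\Sigma(s_1,s_2)$. Then the last term in (5.1) is $O_p(n^{-1/2})$. By the continuous mapping theorem, the first term on the right has a centered normal limit with variance

$$
4\int_0^1\!\!\int_0^1\mathbb U(s_1)^T\Sigma(s_1,s_2)\,\mathbb U(s_2)\,ds_1ds_2 .
$$

This is their Theorem 3.1, with their argument. Verifying its hypothesis for unbounded functionals such as the mean requires moment conditions and is not pursued here.

### 5.2 Changes in the distribution function

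Let $d=1$ and $\delta=F_1-F_2$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. With $s_n=\lfloor ns\rfloor/n$ we consider

$$
\hat{\mathbb U}_n(s,z)=\hat{\mathbb F}_n(s,z)-s_n\hat{\mathbb F}_n(1,z),\qquad\mathbb U(s,z)=(s\wedge t-st)\,\delta(z).
$$

This is the version of the statistic used in Section 6.3 of Dette and Wied (2014). The factor $s_n$ makes $\hat{\mathbb U}_n(s,\cdot)$ vanish outside the range of the data.

**Corollary 5.1.** *If the assumptions of Theorem 4.1 hold and $F_1,F_2$ have finite first moments, then*

$$
\sqrt n\Big(\frac3{t^2(1-t)^2}\int_0^1\|\hat{\mathbb U}_n(s,\cdot)\|^2ds-\|F_1-F_2\|^2\Big)\overset{\mathcal D}\Longrightarrow\mathcal N(0,\tau^2),
$$

*where*

$$
\tau^2=\frac{4\{c(t)v_1+c(1-t)v_2\}}{5t^2(1-t)^2},\qquad c(t)=t(5-10t+6t^2),\qquad v_\ell=\iint\delta(z_1)\delta(z_2)k_\ell(z_1,z_2)\,dz_1dz_2 .
$$

**Proof.** By the moment assumption, $\delta$ and $g=F_1(1-F_1)+F_2(1-F_2)$ are integrable. We have $|\mathbb E\hat{\mathbb U}_n-\mathbb U|\le2|\delta|/n$ and

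$$
\hat{\mathbb U}_n(s,z)-\mathbb E\hat{\mathbb U}_n(s,z)=\frac1n\sum_{i=1}^n\big(I\{i\le ns\}-s_n\big)\big(I\{Z_{n,i}\le z\}-\mathbb P(Z_{n,i}\le z)\big). \tag{5.2}
$$

The first absolute moment of (5.2) is at most $2g(z)$, and by (2.1) it is also at most $Cn^{-1/2}$. Dominated convergence gives $\iint|\hat{\mathbb U}_n-\mathbb U|\,dz\,ds=o_p(1)$. Theorem 4.1 gives $\sup_{s,z}|\mathbb D_n(s,z)|=O_p(1)$. The last term in (5.1) is bounded by the product of these two quantities and is therefore $o_p(1)$.

For the linear term we introduce the bounded functions

$$
\varphi(y)=\int_y^\infty\delta(z)\,dz,\qquad\psi(x)=\int_0^1(s\wedge t-st)\big(I\{x\le s\}-s\big)\,ds .
$$

It follows from (5.2) that

$$
\int_0^1\langle\mathbb U(s),\mathbb D_n(s)\rangle\,ds=\frac1{\sqrt n}\sum_{i=1}^n\psi(i/n)\big(\varphi(Z_{n,i})-\mathbb E\varphi(Z_{n,i})\big)+O(n^{-1/2}).
$$

As $\psi$ is continuous, sorting by lags as in Section 4 shows that the variance of the normalized sum tends to $v_1\int_0^t\psi^2+v_2\int_t^1\psi^2$. The sum is asymptotically normal by Lemma 2.1 with $U_i=(i/n,Z_{n,i})$.

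Finally, $\psi(x)=(1-t)\{t(2-t)-3x^2\}/6$ for $x\le t$, which yields $\int_0^t\psi^2=t^2(1-t)^2c(t)/45$. The substitution $(x,t)\mapsto(1-x,1-t)$ only changes the sign of $\psi$, so $\int_t^1\psi^2=t^2(1-t)^2c(1-t)/45$. Inserting these values in (5.1) gives $\tau^2$. $\Box$
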